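# THE ATTAINABLE HIGH PROBABILITY ERROR BOUNDS FOR CONVEX LIPSCHITZ PROBLEMS IN UNBOUNDED DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which high probability error bounds are possible in stochastic convex optimization when no bound on the distance $D$ to a minimizer is given. The objective is $G$-Lipschitz and the subgradient noise is unbiased and bounded by $M$. The algorithm knows $G$, $M$ and the number of queries $T$, but neither $D$ nor the confidence level $\delta\le 1/e$. Let $\Phi$ be any function that is nondecreasing in both arguments. Up to an absolute constant factor, one algorithm can guarantee the dimension-free error $\Phi(D,\log(1/\delta))/\sqrt T$ for all $D$, all $\delta$ and large $T$ if and only if $\Phi$ meets three conditions: the noiseless lower bound, a Fenchel–Young inequality, and an integral test. The best dependence on confidence is therefore the convex conjugate of the dependence on distance. In particular, no algorithm with a finite bound for every $D$ keeps the $\sqrt{\log(1/\delta)}$ tail of bounded domains. Neither term of the bound $D^2+\log(1/\delta)$ of SGD can grow more slowly unless the other grows faster. Our results count oracle calls, not arithmetic operations.

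## 1 INTRODUCTION

On a convex Lipschitz problem with bounded noise and a domain of radius $R$, projected stochastic gradient descent (SGD) has error $\mathcal O(R\sqrt{\log(1/\delta)/T})$ with probability $1-\delta$ (Nemirovski et al., 2009). The method does not use $\delta$, so this bound describes the whole distribution of its error.

Anonymous (n.d.) asked whether the bounded domain can be dropped at no cost. That paper shows that SGD on an arbitrary convex domain has error $\mathcal O((D^2+\log(1/\delta))/\sqrt T)$, where $D$ is the initial distance to a minimizer. The rate in $T$ is preserved, but both the distance and the confidence factor are squared. Parameter-free methods reduce $D^2$ to nearly $D$, but their high probability versions take $\delta$ as an input. This leaves a general question: *which error bounds, as joint functions of distance and confidence, can any algorithm guarantee?*

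We answer it under the Lipschitz assumptions of Anonymous (n.d.): a $G$-Lipschitz convex objective and unbiased noise bounded by $M$. Write $\ell=\log(1/\delta)\ge1$, and consider a dimension-free bound $\Phi(D,\ell)/\sqrt T$ with $\Phi$ nondecreasing. The relevant conditions are

$$\Phi(D,1)\ \ge\ GD\qquad\text{for all }D\ge0, \tag{C1}$$

$$\Phi(D,1)+\Phi(0,\ell)\ \ge\ MD\sqrt\ell\qquad\text{for all }D\ge0,\ \ell\ge1, \tag{C2}$$

$$\int_0^\infty \exp\left(-\frac{\Phi(D,1)^2}{M^2D^2}\right)\frac{dD}{D}\ \le\ 1. \tag{C3}$$

Our contributions are the following.

- If a subgradient algorithm attains $\Phi$ for large $T$, then $40\Phi$ satisfies (C1)–(C3) (Theorem 5.2).
- If $\Phi$ satisfies (C1)–(C3), then an explicit algorithm attains an absolute constant times $\Phi$ (Theorem 6.4). This is the main result. The bound holds for all $\ell$ at once. It holds for every $T$ when $G\le M$, and otherwise once $T\ge (G\Phi(D,1)/(M^2D))^2$. Only monotonicity of $\Phi$ is assumed.
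- The optimal tail is consequently the convex conjugate of the dependence on distance (Corollary 7.1), and the two squares in the bound of SGD force each other (Corollary 7.2).
- If the algorithm instead sees $T$ independent convex $G$-Lipschitz sample losses in full, then (C2) with $M=G$ is by itself necessary and sufficient, again up to an absolute constant (Theorem 7.3).

The necessity proofs adapt known testing arguments. The work lies in showing that there is no further obstruction. Our main tool couples many copies of SGD, so that one sequence of queries tests all candidate radii, each at its own confidence level.

## 2 RELATED WORK

Tail bounds for SGD on bounded domains appear in Nemirovski et al. (2009) and Harvey et al. (2019). Anonymous (n.d.) and Liu et al. (2023) treat unbounded domains. The latter recover the bounded-domain rate with a step size tuned to $D$ and $\delta$. Cesari & Colomboni (2026) prove that no constant step size is minimax optimal at all confidence levels on an unbounded domain. Their result concerns constant-step methods, while ours covers all algorithms.

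The closest work is on adaptation to an unknown $D$. McMahan & Orabona (2014) obtain expected error of order $D\sqrt{\log D/T}$. Zhang & Cutkosky (2022) and Carmon & Hinder (2022) give high probability bounds for a prescribed $\delta$. Carmon & Hinder (2024) show that a factor $\sqrt{\log D}$ is necessary in expectation and a factor $\sqrt{\log\log D}$ at constant probability. Their two constructions are the precursors of our proofs of (C2) and (C3). Lawrence et al. (2026) remove the second factor when sample losses are fully observed. We borrow their plan of first estimating a radius through a norm penalty and then optimizing in that ball. These papers study one error criterion at a time.

The distinction between procedures for one $\delta$ and for all $\delta$ was studied for mean estimation by Devroye et al. (2016). In online learning, convex conjugacy relates reward to regret (McMahan & Orabona, 2014), and Koolen (2013) describes the achievable trade-offs between experts.

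Our test uses the Prod update (Cesa-Bianchi et al., 2007) with individual learning rates (Gaillard et al., 2014) and expert-dependent round weights (Blum & Mansour, 2007). One learner per radius is used by Foster et al. (2017). Our query rule is a smooth relative of the median rule in noisy bisection (Burnashev & Zigangirov, 1974).

**Notations** The norm $\|\cdot\|$ is Euclidean and $\Pi_K$ is the projection onto $K$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. Powers of two may have negative exponents.

## 3 PRELIMINARIES

The problem is

$$\min_{x\in\mathcal X} f(x), \tag{P}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $f$ is convex and $G$-Lipschitz and attains its minimum $f^*$. We translate the initial point to $0\in\mathcal X$. The constants $G,M>0$ are fixed throughout.

**Assumption 3.1.** *At a query $x^{(t)}\in\mathcal X$ the oracle returns $\hat g^{(t)}=g^{(t)}+\xi^{(t)}$. The subgradient $g^{(t)}\in\partial f(x^{(t)})$ is determined by the history up to this query, and $\|g^{(t)}\|\le G$. Given that history, $\xi^{(t)}$ has mean zero and $\|\xi^{(t)}\|\le M$ almost surely.*

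An algorithm may be randomized. It knows $\mathcal X,G,M,T$, makes at most $T$ queries, and returns $x_{\rm out}\in\mathcal X$. An instance has *distance at most $D$* if some minimizer has norm at most $D$.

**Definition 3.2.** A *profile* is a function $\Phi:[0,\infty)\times[1,\infty)\to[0,\infty]$ that is nondecreasing in each argument. It is *admissible* if it satisfies (C1)–(C3). It is *attainable* if there is an algorithm with the following property. For each $D\ge0$ and $\ell\ge1$ there is $T_0$ such that

$$\Pr\left[f(x_{\rm out})-f^*>\Phi(D,\ell)/\sqrt T\right]\le e^{-\ell}$$

for all $T\ge T_0$ and all instances of distance at most $D$, in every dimension.

The algorithm may depend on $\Phi$, but not on the pair $(D,\ell)$. Infinite values are allowed, so guarantees for a known radius or a single confidence level are profiles too.

## 4 CLASSIC CONVERGENCE ANALYSIS

We recall what is known when a radius is supplied. For $\rho\ge0$ let

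$$F(\rho)=\min\{f(x):x\in\mathcal X,\ \|x\|\le\rho\},\qquad s(\rho)=-F'_+(\rho).$$

The function $F$ is convex and nonincreasing. Shrinking a point towards $0$ shows that it is $G$-Lipschitz. Hence the *slope* $s$ is nonincreasing and takes values in $[0,G]$. It vanishes on $[D,\infty)$ if the distance is at most $D$. Moreover,

$$F(\rho)\ge F(\rho^\circ)-s(\rho^\circ)(\rho-\rho^\circ)\quad\forall\rho,\rho^\circ\ge0,\qquad F(\rho)-f^*=\int_\rho^\infty s. \tag{1}$$

**Lemma 4.1** (Nemirovski et al., 2009)**.** *Run $m$ steps of SGD from $0$, projected onto $\mathcal X\cap\{\|x\|\le\rho\}$, with step size $\rho/((G+M)\sqrt m)$. For each $\ell\ge1$, the averaged iterate $\bar x$ satisfies, with probability at least $1-e^{-2\ell}$,*

$$f(\bar x)\le F(\rho)+\rho\,(G+5M\sqrt\ell)/\sqrt m .$$

*Remark 4.1.* Without the ball, SGD with step size $\gamma/\sqrt T$ attains the profile $C(D^2/\gamma+\gamma G^2+\gamma M^2\ell)$. This follows from equation (2) and Proposition 5.3 of Anonymous (n.d.).

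*Remark 4.2.* By (1) and Lemma 4.1, it suffices to find a radius that is not too large and beyond which the slope is small. The difficulty is the budget. There are infinitely many radii and confidence levels, and dividing the queries among them in advance loses an unbounded factor.

## 5 NECESSARY CONDITIONS FOR A HIGH PROBABILITY ERROR BOUND

Proofs are in the Appendix. The first lemma is a change of measure in the style of Brown & Low (1996).

**Lemma 5.1.** *Suppose two oracles return values in $\{-1,1\}$ whose conditional means always lie in $[-\beta,\beta]$, where $\beta\le1/2$. Let $P$ and $P'$ be the laws of the output of a $T$-query algorithm under the two oracles. Then $P(E)\ge P'(E)^2e^{-6\beta^2T}$ for every event $E$.*

An algorithm that is accurate at distance $D$ must follow a gentle slope all the way to $D$. By the lemma, noise sometimes leads it there even when the initial point is optimal. The cost of this mistake gives (C2). Under pure noise, the probabilities of ending at the different scales add up to at most one, which gives (C3). Condition (C1) is the classical bound of Nemirovski & Yudin (1983).

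**Theorem 5.2.** *If $\Phi$ is attainable, then $40\Phi$ is admissible. This holds even if the guarantee is required only for $\mathcal X=\mathbb R^d$.*

## 6 AN ALGORITHM FOR EVERY ADMISSIBLE ERROR BOUND

Define

$$\Gamma=\{16^k:k\in\mathbb Z\},\qquad \kappa=\max\{1,G^2/M^2\},\qquad \Lambda(u)=M\sqrt u+Gu .$$

A *code* on $S\subseteq\Gamma$ is a function $n:S\to[\kappa,\infty]$ with $\sum_{r\in S}e^{-n(r)}\le1$. The value $n(r)$ is the amount of evidence required before radius $r$ is used. Condition (C3) will supply a code with $n(r)\le C\,\Phi(r,1)^2/(Mr)^2$.

Algorithm 1 tests all radii of a nondecreasing code together. It runs one copy of SGD per radius, on pairs $(x,\rho)$ with $\|x\|\le\rho$, and penalizes $\rho$ with slope $\lambda(\rho)$.

---

**Algorithm 1** $\mathrm{Probe}(S,n,b)$

**Input:** a finite $S\subset\Gamma$, a nondecreasing code $n$ on $S$, a budget $b$ that is a power of two.

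1. Set $u_r=n(r)/b$ and $\lambda_r=1000\Lambda(u_r)$. Delete from $S$ every $r$ with $\lambda_r>G$. If $S$ is empty, return $0$.
2. Let $\lambda(\rho)=\max\{\lambda_r:r\in S,\ r\le3\rho\}$, with $\max\emptyset=0$. For $r\in S$ set
$$K_r=\{(x,\rho):x\in\mathcal X,\ \|x\|\le\rho\le3r\},\quad \alpha_r=\frac{u_r}{100\Lambda(u_r)},\quad \eta_r=\frac{4r^2}{(2G+M)\sqrt b}.$$
Initialize $y_r=(x_r,\rho_r)=(0,0)$ and $W_r=e^{-n(r)}$.
3. **For** $t=1,\dots,b$:
   - Find $\rho\ge0$ with $\sum_r W_r\alpha_r(\rho-\rho_r)/(\rho+r)=0$, and record $\rho^{(t)}=\rho$.
   - Let $y=(x,\rho)$ be the average of the $y_r$ with weights proportional to $W_r\alpha_r/(\rho+r)$.
   - Query $x$, receive $\hat g$, and set $\hat v=(\hat g,\lambda(\rho))$.
   - For every $r\in S$, update
$$a_r=\alpha_r\frac{\langle\hat v,y-y_r\rangle}{\rho+r},\qquad W_r\leftarrow(1+a_r)W_r,\qquad y_r\leftarrow\Pi_{K_r}\Big(y_r-\eta_r\frac{1-a_r}{\rho+r}\,\hat v\Big).$$
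4. *Accept* $r\in S$ if $\frac1b\sum_t\rho^{(t)}/(\rho^{(t)}+r)\ge\frac12$.

**Output:** the largest accepted radius $r_{\rm out}$, or $0$ if there is none.

---

Dividing by $\rho+r$ keeps the comparison with copy $r$ bounded, however different the scales are. The factor $1-a_r$ cancels the second-order loss of the weight update. This is why $\sqrt{n(r)}$ is multiplied by $M$ and not by $G+M$.

**Lemma 6.1.** *Fix a radius $r$ that survives step 1, and fix $\rho^\circ\in[r/3,3r]$. Then*

$$\big(\lambda_r-s(\rho^\circ)\big)\sum_{t=1}^b\big(1-a_r^{(t)}\big)\frac{\rho^{(t)}-\rho^\circ}{\rho^{(t)}+r}\ \le\ \frac{b\lambda_r}{8}+Z,$$

*where $|a_r^{(t)}|\le1/10$ and $Z$ is a sum of $b$ martingale differences bounded by $4M$.*

The two endpoints of $[r/3,3r]$ control the two kinds of error.

**Proposition 6.2.** *Algorithm 1 makes at most $b$ queries. On an instance of distance at most $D$:*

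*(a) for every $\nu\ge1$, $\ \Pr[r_{\rm out}>3D\text{ and }n(r_{\rm out})\ge\nu]\le e^{-10\nu}$;*

*(b) if $r\in S$ and $s(3r)\ge2000\Lambda(n(r)/b)$, then $\Pr[r_{\rm out}<r]\le\exp\big(-b\,s(3r)^2/(512M^2)\big)$.*

A general profile gives a code that is not monotone, because $\Phi(r,1)/r$ may oscillate. Let $n_*(r)=\min_{r'\in\Gamma,\,r'\ge r}n(r')$. Algorithm 2 first probes the radii where $n=n_*$, on which the code is monotone. It then refines the resulting bracket with larger and larger candidate sets. A cheap check decides whether the current set deserves more queries. A number passed as the second argument of Probe denotes a constant code.

---

**Algorithm 2** SGD with a probed radius

**Input:** the number of queries $T$ and a code $n$ on $\Gamma$. Let $m$ be the largest power of two with $m\le T/22$.

**Phase 1.** Let $H=\{r:n(r)=n_*(r)\le m\}$. Set $r_-=\mathrm{Probe}(H,n,m)$ and $\hat r=r_-$.

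**Phase 2.** Skip this phase if $H$ has no element above $r_-$. Otherwise let $r_+$ be the smallest such element and let $\nu=n(r_+)$. End the phase if the next call would raise the sum of its budgets above $20m$.

**For** each level $i=0,1,\dots$ with $2^i\nu\le m$:

- Set $j=\lfloor i/2\rfloor$ and $S_i=\{r\in\Gamma:r_-<r<r_+,\ n(r)\le2^i\nu\}$.
- **For** each pass $k=j,j-1,\dots,0$:
  - *Search:* set $\hat r\leftarrow\max\{\hat r,\mathrm{Probe}(S_i,2^i\nu,2^{-k}m)\}$.
  - Let $r'$ be the smallest element of $S_i$ above $\hat r$. If there is none, end level $i$.
  - *Check:* if $\mathrm{Probe}(\{r'\},2^{i-j}\nu,2^{-j}m)=0$, end level $i$. Otherwise set $\hat r\leftarrow r'$.

**Output:** $0$ if $\hat r=0$, and otherwise the point of Lemma 4.1 with $\rho=48\hat r$ and $m$ steps.

---

For $\ell\ge1$ let $R_\ell$ be the largest $r\in\Gamma$ with $n(r)\le\ell$, or $0$ if there is none. Define

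$$\tau_\ell(r)=2000\left(M\sqrt{\frac{2n(r)}{m}\max\Big\{1,\frac{\ell}{n_*(r)}\Big\}}+\frac{2Gn(r)}{m}\right).$$

**Proposition 6.3.** *Algorithm 2 makes at most $T$ queries. On an instance of distance at most $D$, for every $\ell\ge1$, its final radius satisfies:*

*(a) $\Pr[\hat r>\max\{3D,R_\ell\}]\le4e^{-10\ell}$;*

*(b) $\Pr[\hat r<r]\le4e^{-10\ell}$ for every $r\in\Gamma$ with $s(3r)\ge\tau_\ell(r)$.*

It remains to choose the code. Given an admissible $\Phi$, put

$$\theta(r)=\frac{\Phi(r,1)}{Mr},\qquad n(r)=\min_{j\in\{0,1,\dots\}}\big\{8\,\theta(16^jr)^2+j+1\big\}. \tag{2}$$

**Theorem 6.4.** *Let $\Phi$ be admissible and run Algorithm 2 with the code (2). For all $T\ge1$, $D\ge0$ and $\ell\ge1$, on every instance of distance at most $D$,*

$$f(x_{\rm out})-f^*\ \le\ C\,\frac{(1+\omega)\,\Phi(D,1)+\Phi(0,\ell)}{\sqrt T},\qquad \omega=\frac GM\min\Big\{1,\frac{\Phi(D,1)}{MD\sqrt T}\Big\},$$

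*with probability at least $1-e^{-\ell}$. Here $\omega=0$ if $D=0$. In particular, an absolute constant times $\Phi$ is attainable.*

Indeed, $\omega\le1$ whenever $G\le M$ or $T\ge(G\Phi(D,1)/(M^2D))^2$. Theorems 5.2 and 6.4 together show that **a profile is attainable if and only if it is admissible, up to an absolute constant factor**.

*Remark 6.1.* Every attainable $\Phi$ can thus be replaced by $C(\Phi(D,1)+\Phi(0,\ell))$. A guarantee is decided by two cases: the error at constant confidence, and the tail when the initial point is already optimal.

## 7 EXTENSIONS

### 7.1 THE CONJUGATE LAW

For $\psi:[0,\infty)\to[0,\infty]$ write $\psi^*(z)=\max\{0,\sup_{D\ge0}(zD-\psi(D))\}$.

**Corollary 7.1.** *Let $\psi$ be nondecreasing and satisfy (C1) and (C3) in place of $\Phi(\cdot,1)$. Then $C(\psi(D)+\psi^*(M\sqrt\ell))$ is attainable. Conversely, every attainable $\Phi$ with $\Phi(\cdot,1)\le\psi$ satisfies $\Phi(0,\ell)\ge\psi^*(M\sqrt\ell/40)$.*

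The table gives examples for $G=M=1$. Each $\psi$ satisfies the hypotheses after multiplication by a constant. The second column is the growth of $\psi^*(c\sqrt{\log(1/\delta)})$ as $\delta\to0$, for any fixed $c>0$.

| Dependence on distance $\psi(D)$ | Optimal dependence on confidence |
|---|---|
| $R$ for $D\le R$, and $\infty$ beyond | $R\sqrt{\log(1/\delta)}$ |
| $e^D$ | $\sqrt{\log(1/\delta)}\,\log\log(1/\delta)$ |
| $1+D^p$, $\ p>1$ | $(\log(1/\delta))^{p/(2p-2)}$ |
| $(1+D)\sqrt{\log(e+D)}$ | $\delta^{-\Theta(1)}$ |
| $(1+D)\sqrt{\log\log(e^e+D)}$ | $\exp(\delta^{-\Theta(1)})$ |

SGD is the case $p=2$. The next statement settles whether the bounded domain can be removed at no cost.

**Corollary 7.2.** *Let $\Phi$ be attainable.*

*(a) If $\Phi(D,1)<\infty$ for all $D$, then $\Phi(0,\ell)/\sqrt\ell\to\infty$ as $\ell\to\infty$.*

*(b) As the arguments tend to infinity, $\Phi(D,1)=\mathcal O(D^2)$ implies $\Phi(0,\ell)=\Omega(\ell)$, and $\Phi(0,\ell)=\mathcal O(\ell)$ implies $\Phi(D,1)=\Omega(D^2)$.*

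*Both claims remain true if the guarantee is required only for $L$-smooth instances on $\mathbb R$, for any fixed $L>0$.*

### 7.2 PRESCRIBED CONFIDENCE AND IRREGULAR PROFILES

Fix $\ell_0\ge1$ and $D_0>0$. The profile equal to

$$(D_0+D)\Big(G+2M\sqrt{\ell_0+\log\log(e+D/D_0)}\Big)$$

for $\ell\le\ell_0$, and to $\infty$ otherwise, is admissible. For $G=M$, this case of Theorem 6.4 matches the order of the lower bound of Carmon & Hinder (2024, Theorem 2).

The theorem also covers profiles that are far from convex. Let $D_1,D_2,\dots$ be positive guesses for the distance, listed in any order. Then

$$\psi(D)=\inf\big\{2D_j\big(G+M\sqrt{\log(j+1)}\big):D_j\ge D\big\}$$

satisfies (C1), and its integral in (C3) is at most $\sum_j(j+1)^{-4}<1$. One algorithm therefore competes with every valid guess. The $j$-th guess costs a factor $\sqrt{\log(j+1)}$ on the noise term, and Corollary 7.1 gives the best accompanying tail.

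### 7.3 FULL ACCESS TO SAMPLE LOSSES

Suppose now that $f(x)=\mathbb E f(x;z)$, where each $f(\cdot;z)$ is convex and $G$-Lipschitz on $\mathbb R^d$. The algorithm observes $T$ independent losses in full. Define attainability as before.

**Theorem 7.3.** *In this model, every attainable profile satisfies $\Phi(D,1)+\Phi(0,\ell)\ge GD\sqrt\ell/40$ for all $D,\ell$. Conversely, if a profile satisfies $\Phi(D,1)+\Phi(0,\ell)\ge GD\sqrt\ell$ for all $D,\ell$, then $C\Phi$ is attainable with $T_0=1$.*

The upper bound adapts the method of Lawrence et al. (2026) by letting the penalty depend on the radius. The theorem shows that the conjugate law is statistical, whereas the integral test comes from having to choose where to query.

## 8 CONCLUSION

For convex Lipschitz problems with bounded noise, three conditions describe all monotone dimension-free error bounds of order $1/\sqrt T$, up to an absolute constant and for large $T$. Removing the bounded domain has a cost. Convex conjugacy determines how that cost can be divided between distance and confidence.

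We have not optimized the constants. Algorithm 1 keeps one copy of SGD for every candidate radius, and for slowly growing profiles their number can be exponential in $T$. An efficient implementation remains open. We have also not characterized the attainable bounds for smooth objectives, where only Corollary 7.2 is proved here.

## REFERENCES

Anonymous. High probability error bounds of SGD in unbounded domain. Manuscript under double-blind review, n.d.

D. P. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications*, 12, 1973.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

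L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10, 1974.

Y. Carmon and O. Hinder. Making SGD parameter-free. In *COLT*, 2022.

Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. In *COLT*, 2024. arXiv:2402.10898.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

T. Cesari and R. Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44, 2016.

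D. J. Foster, S. Kale, M. Mohri, and K. Sridharan. Parameter-free online learning via model selection. In *NeurIPS*, 2017.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, 2019.

W. M. Koolen. The Pareto regret frontier. In *NeurIPS*, 2013.

J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. *Journal of Machine Learning Research*, 27, 2026. arXiv:2506.11336.

Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. In *ICML*, 2023.

H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *COLT*, 2014.

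A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

J. Zhang and A. Cutkosky. Parameter-free regret in high probability with heavy tails. In *NeurIPS*, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

# APPENDIX

## A FACTS AND LEMMAS

**Fact A.1** (Azuma's inequality)**.** *If $Z$ is a sum of $b$ martingale differences bounded in absolute value by $c$, then $\Pr[Z\ge b\epsilon]\le\exp(-b\epsilon^2/(2c^2))$ for all $\epsilon>0$.*

**Fact A.2** (Zinkevich, 2003)**.** *Let $K\ni0$ be closed and convex, $y^{(1)}=0$, and $y^{(t+1)}=\Pi_K(y^{(t)}-\eta\gamma^{(t)})$ for arbitrary vectors $\gamma^{(t)}$. Then for every $y^\circ\in K$,*

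$$\sum_t\langle\gamma^{(t)},y^{(t)}-y^\circ\rangle\le\frac{\|y^\circ\|^2}{2\eta}+\frac\eta2\sum_t\|\gamma^{(t)}\|^2 .$$

*Proof of Lemma 4.1.* Let $x^\circ$ attain $F(\rho)$. Convexity and Fact A.2 give

$$m\,(f(\bar x)-F(\rho))\le\rho(G+M)\sqrt m+\sum_t\langle\xi^{(t)},x^\circ-x^{(t)}\rangle .$$

The summands are martingale differences bounded by $2\rho M$. Their sum exceeds $4\rho M\sqrt{m\ell}$ with probability at most $e^{-2\ell}$. □

## B PROOFS FOR SECTION 5

*Proof of Lemma 5.1.* Condition on the random seed and the past. If the next answer has mean $p$ under the first oracle and $p'$ under the second, its likelihood ratio has second moment

$$1+\frac{(p-p')^2}{1-p^2}\le1+6\beta^2$$

under the first. By the tower property, the likelihood ratio of the whole transcript has second moment at most $e^{6\beta^2T}$. Cauchy–Schwarz gives $P'(E)^2\le P(E)e^{6\beta^2T}$. □

*Proof of Theorem 5.2.* Conditions (C1) and (C2) are trivial at $D=0$, so let $D>0$. Throughout, $T$ is large enough for the guarantees being used.

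**(C1).** We use a standard sign-guessing argument; compare Braun et al. (2017). Let $d=16T$ and $h=D/\sqrt d$. Draw $\sigma$ uniformly from $\{-1,1\}^d$ and set $f(x)=G\|x-h\sigma\|_\infty$. The oracle is noiseless. It returns $G\,\mathrm{sign}(x_i-h\sigma_i)e_i$ for the smallest index $i$ attaining the norm.

At a query $x$, uncover the hidden signs in order of decreasing $|x_i|$, breaking ties by increasing index. Stop at the first $i$ with $\sigma_ix_i\le0$, or when none remain. At such an $i$ we have $|x_i-h\sigma_i|=|x_i|+h$. No hidden coordinate can exceed this value, and one that equals it has a larger index. So the answer depends only on uncovered signs, and the hidden signs remain independent and uniform.

Each uncovered sign stops the scan with probability at least $1/2$. Hence at most $2T$ signs are uncovered in expectation, and at least $8T$ remain hidden with probability at least $3/4$. An error below $Gh$ requires every coordinate of $x_{\rm out}$ to have the correct sign. This has probability at most $1/4+2^{-8}<1-1/e$. For some $\sigma$, the error is therefore at least $Gh$ with probability above $1/e$. Thus $\Phi(D,1)\ge GD/4$.

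For the other two conditions take $\mathcal X=\mathbb R$ and $f_a(x)=\mu|x-a|$, where $\mu\le\min\{G,M/4\}$. The oracle returns $\pm M/2$ with mean $\mu\,\mathrm{sign}(x-a)$. Assumption 3.1 holds, and Lemma 5.1 applies with $\beta=2\mu/M$. Our choices of $\mu$ tend to zero as $T\to\infty$. We also use $(1-1/e)^2>0.399$.

**(C2).** Let $\mu=M\sqrt\ell/(20\sqrt T)$. Suppose that both $\Phi(D,1)$ and $\Phi(0,\ell)$ are smaller than $MD\sqrt\ell/40=\sqrt T\mu D/2$. On $f_D$, the event $x_{\rm out}>D/2$ then has probability at least $1-1/e$. By Lemma 5.1, its probability on $f_0$ is at least

$$0.399\,e^{-0.06\ell}>e^{-\ell}.$$

On this event the error for $f_0$ exceeds $\mu D/2>\Phi(0,\ell)/\sqrt T$, a contradiction.

**(C3).** Let $P_T$ be the law of the output when the answers are independent and uniform on $\{\pm M/2\}$. Fix $D$ with $\Phi(D,1)<\infty$ and set $\mu=8\Phi(D,1)/(D\sqrt T)$, which is positive by the first part. On $f_D$ we have $|x_{\rm out}-D|\le D/8$ with probability at least $1-1/e$. Since $24\cdot64\le40^2$, Lemma 5.1 gives

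$$\liminf_{T\to\infty}P_T\big[|x_{\rm out}-D|\le D/8\big]\ \ge\ 0.399\exp\left(-\frac{(40\Phi(D,1))^2}{M^2D^2}\right).$$

This also holds if $\Phi(D,1)=\infty$. For each $x$, the set $\{D>0:|x-D|\le D/8\}$ has measure at most $\log(9/7)<0.26$ under $dD/D$. Integrate the display against $dD/D$. Fatou's lemma and Fubini's theorem give (C3) for $40\Phi$. □

## C PROOFS FOR SECTION 6

*Proof of Lemma 6.1.* **The algorithm is well defined.** A surviving radius has $1000Gu_r\le G$. Thus $u_r\le1$ and $b\ge1000$, so $b$ is an integer. The definition of $\alpha_r$ gives

$$\alpha_rG\le\frac1{100},\qquad \alpha_rM\le\frac{\sqrt{u_r}}{100}\le\frac1{100}. \tag{3}$$

Suppose the weights are positive. The left side of the equation for $\rho$ is continuous and strictly increasing. It is nonpositive at $0$ and nonnegative at $\max_r\rho_r$, so it has a unique root. The equation says that the last coordinate of the average $y$ equals $\rho$. By convexity, $x\in\mathcal X$ and $\|x\|\le\rho$.

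For every $(x',\rho')\in K_r$,

$$\|x-x'\|\le3(\rho+r),\qquad|\rho-\rho'|\le3(\rho+r). \tag{4}$$

Put $B=2G+M$, so that $\|\hat v\|\le\|\hat g\|+\lambda(\rho)\le B$. Then $|a_r|\le3\alpha_rB\le0.09$, and the weights stay positive.

From now on, sums run over $t=1,\dots,b$ unless indexed by $r$. We omit the superscript $(t)$ and write $\Lambda=\Lambda(u_r)$.

**The weights.** The choice of $y$ gives $\sum_rW_ra_r=0$ in each round. The total weight is therefore constant and at most $1$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,

$$\sum a_r(1-a_r)\le\sum\log(1+a_r)\le n(r).$$

Dividing by $\alpha_r$ yields

$$\sum(1-a_r)\frac{\langle\hat v,y-y_r\rangle}{\rho+r}\le\frac{n(r)}{\alpha_r}=100\,b\Lambda. \tag{5}$$

**The copy of SGD.** Let $x^\circ$ attain $F(\rho^\circ)$ and set $y^\circ=(x^\circ,\rho^\circ)\in K_r$. Then $\|y^\circ\|^2\le18r^2$. The vectors $(1-a_r)\hat v/(\rho+r)$ have norm at most $1.1B/r$. Fact A.2 gives

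$$\sum(1-a_r)\frac{\langle\hat v,y_r-y^\circ\rangle}{\rho+r}\le(2.25+2.42)B\sqrt b\le15\,b\Lambda. \tag{6}$$

The last step uses $n(r)\ge\kappa$, which implies $B\sqrt b\le3M\sqrt{n(r)b}\le3b\Lambda$.

**The noise.** Let $v=(g,\lambda(\rho))$ and $\zeta=\langle\xi,x^\circ-x\rangle/(\rho+r)$. By (4), $|\zeta|\le3M$. Write $a_r=a'+a''$, where $a'=\alpha_r\langle v,y-y_r\rangle/(\rho+r)$. The term $a'$ is determined before $\xi$ is drawn. By (3) and (4), $|a'|\le0.06$ and $|a''|\le3\alpha_rM$.

Hence $Z=\sum(1-a')\zeta$ is a sum of martingale differences bounded by $4M$. Also $|a''\zeta|\le9\alpha_rM^2\le\Lambda$. Adding (5) and (6) gives

$$\sum(1-a_r)\frac{\langle v,y-y^\circ\rangle}{\rho+r}\le115\,b\Lambda+\sum(1-a_r)\zeta\le116\,b\Lambda+Z\le\frac{b\lambda_r}8+Z. \tag{7}$$

**Convexity.** By (1),

$$\langle g,x-x^\circ\rangle\ge f(x)-f(x^\circ)\ge F(\rho)-F(\rho^\circ)\ge-s(\rho^\circ)(\rho-\rho^\circ).$$

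The code is nondecreasing and $r\le3\rho^\circ<16r$, so $\lambda(\rho^\circ)=\lambda_r$. Since $\lambda(\cdot)$ is nondecreasing, $\lambda(\rho)(\rho-\rho^\circ)\ge\lambda_r(\rho-\rho^\circ)$. Therefore

$$\langle v,y-y^\circ\rangle\ge(\lambda_r-s(\rho^\circ))(\rho-\rho^\circ).$$

As $1-a_r>0$, we may substitute this into (7). □

*Proof of Proposition 6.2.* Write $p_t=\rho^{(t)}/(\rho^{(t)}+r)$.

(a) Let $r>3D$ survive step 1 and take $\rho^\circ=r/3$, so that $s(\rho^\circ)=0$. The fraction in Lemma 6.1 equals $(4p_t-1)/3\in[-1/3,1]$. If $r$ is accepted, its average is at least $1/3$. Then

$$Z\ge b\lambda_r\Big(\frac13-\frac1{10}-\frac18\Big)\ge\frac{b\lambda_r}{10}\ge100\,bM\sqrt{n(r)/b}.$$

By Fact A.1 this has probability at most $e^{-300n(r)}$. Sum over the radii with $n(r)\ge\nu$ and use $\sum_re^{-n(r)}\le1$.

(b) Put $s=s(3r)$. Since $2\lambda_r\le s\le G$, the radius $r$ survives. With $\rho^\circ=3r$, the left side in Lemma 6.1 equals

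$$(s-\lambda_r)\sum_t(1-a_r^{(t)})(3-4p_t).$$

We have $|3-4p_t|\le3$. If $r$ is not accepted, the average of $3-4p_t$ exceeds $1$. Then

$$Z\ge0.7\,b(s-\lambda_r)-b\lambda_r/8\ge bs/4 .$$

Fact A.1 gives the claim. □

*Proof of Proposition 6.3.* The three stages use at most $m+20m+m\le T$ queries. The set $H$ is finite and $n$ is nondecreasing on it. Also $|S_i|\le e^{2^i\nu}$ and $\nu\ge\kappa$. Hence every call has a valid input, and Proposition 6.2 applies to it conditionally on the past.

Level $i$ contains at most $i+2$ calls. Each has budget at least $2^{-i/2}m$ and code value at least $2^{i/2}\nu$. From $2^{i/2}\ge1+i/3$ we get

$$\sum_{i\ge0}(i+2)\exp(-10\cdot2^{i/2}\ell)\le3e^{-10\ell}. \tag{8}$$

(a) Suppose $\hat r>\max\{3D,R_\ell\}$. If $\hat r=r_-$, then Phase 1 returned a radius above $3D$ with code value above $\ell$. This has probability at most $e^{-10\ell}$. Otherwise a call in Phase 2 returned a radius above $3D$. In that case $r_+>\hat r>R_\ell$, so $\nu>\ell$. Given any outcome of Phase 1 with $\nu>\ell$, Proposition 6.2(a) and (8) bound the probability of such a call by $3e^{-10\ell}$.

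(b) Fix $r$ with $s(3r)\ge\tau_\ell(r)$. Since $s\le G$, we have $2n(r)\le m$. For every $r'\le r$, monotonicity of $s$ gives

$$s(3r')\ge2000\,\Lambda\big(2n(r)/m\big),\qquad\frac{m\,s(3r')^2}{512M^2}\ge10\,\ell\,\frac{2n(r)}{n_*(r)}. \tag{9}$$

**Phase 1.** The largest element of $H\cap(0,r]$, if there is one, has code value at most $n(r)$. By (9) and Proposition 6.2(b), $r_-$ is at least this element, except with probability $e^{-10\ell}$. Condition on such an outcome. If $r_-\ge r$ we are done, so assume $r_-<r$. Then $H\cap(r_-,r]$ is empty.

A radius attaining the minimum $n_*(r)$ belongs to $H$. Hence $r_+$ exists and $r_+>r$. Since $n$ is nondecreasing on $H$, we get $\nu=n_*(r)$. Let $i^*$ be the least $i\ge0$ with $n(r)\le2^i\nu$. Then $r\in S_{i^*}$ and $2^{i^*}\nu\le2n(r)\le m$.

**Failures in Phase 2.** For $i\le i^*$ put $k_i=\min\{\lfloor i/2\rfloor,i^*-i\}$. A *failure* at level $i\le i^*$ is either of the following events:

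- the search in pass $k_i$ returns less than the largest element of $S_i\cap(0,r]$, when this set is nonempty;
- a check of a radius $r'\le r$ returns $0$.

In these calls, the ratio of code value to budget is at most $2^{i^*}\nu/m\le2n(r)/m$. So Proposition 6.2(b) applies by (9). Each failure has conditional probability at most

$$\exp\big(-2^{-i/2}\cdot10\,\ell\cdot2n(r)/\nu\big)\le\exp(-10\cdot2^{i/2}\ell).$$

By (8), some failure occurs with probability at most $3e^{-10\ell}$. Suppose that none occurs and, for a contradiction, that $\hat r<r$ throughout.

**The budget suffices.** If level $i\le i^*$ performs the search of pass $k_i$, then afterwards $S_i$ has no element in $(\hat r,r]$. So $r'$ either does not exist or exceeds $r$. In the second case the check cannot succeed, because $\hat r$ stays below $r$. Thus level $i$ goes no further than pass $k_i$.

The budgets of the searches and checks in levels $0,\dots,i^*$ therefore total at most

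$$\sum_{i\le i^*}2m\big(2^{-\lfloor i/2\rfloor}+2^{-(i^*-i)}\big)+\sum_{i\ge0}(\lfloor i/2\rfloor+1)\,2^{-\lfloor i/2\rfloor}m\ \le\ 12m+8m .$$

Hence the budget rule does not end Phase 2 before level $i^*$ is complete.

**The radius is reached.** At level $i^*$ we have $r\in S_{i^*}$ and $\hat r<r$. So $r'$ always exists and satisfies $r'\le r$, and every check succeeds. The level reaches pass $0=k_{i^*}$, whose search returns at least $r$. This contradicts $\hat r<r$. □

*Proof of Theorem 6.4.* Write $\psi=\Phi(\cdot,1)$. We may assume that $\psi(D)$ and $\Phi(0,\ell)$ are finite. Note that $m>T/44$.

**The function (2) is a code.** Condition (C1) gives $\theta\ge G/M$, so $n\ge\kappa$. For $r\in\Gamma$ and $\rho\in[r/e,r]$, monotonicity of $\psi$ gives $\theta(\rho)^2\le e^2\theta(r)^2\le8\theta(r)^2$. These intervals are disjoint and have measure $1$ under $d\rho/\rho$. So (C3) yields $\sum_{r\in\Gamma}e^{-8\theta(r)^2}\le1$, and

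$$\sum_{r\in\Gamma}e^{-n(r)}\le\sum_{j\ge0}e^{-j-1}\sum_{r\in\Gamma}e^{-8\theta(r)^2}\le1 .$$

**Consequences of (C2).** Taking $\ell=1$ gives $2\psi(r)\ge Mr$, so $\theta\ge1/2$. If $R_\ell>0$, then by (2) some $r'\ge R_\ell$ has $8\theta(r')^2\le\ell$. Condition (C2) gives $\Phi(0,\ell)\ge Mr'(\sqrt\ell-\theta(r'))\ge Mr'\sqrt\ell/2$. In this case also $\ell\ge n(R_\ell)\ge\kappa$. Hence in all cases

$$GR_\ell\le MR_\ell\sqrt\ell\le2\Phi(0,\ell). \tag{10}$$

**The good event.** Every $r\in\Gamma$ with $s(3r)\ge\tau_\ell(r)$ is below $D/3$. Apply Proposition 6.3(b) to the largest such $r$, if there is one. Apply also Proposition 6.3(a) and, conditionally on $\hat r>0$, Lemma 4.1. The total failure probability is at most $8e^{-10\ell}+e^{-2\ell}\le e^{-\ell}$.

On the remaining event, $\hat r\le\max\{3D,R_\ell\}$, and $s(3r)<\tau_\ell(r)$ for every $r\in\Gamma$ above $\hat r$. The intervals $[3r,48r]$ for these $r$ cover $(48\hat r,\infty)$. By (1),

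$$f(x_{\rm out})-f^*\le\frac{48\hat r\,(G+5M\sqrt\ell)}{\sqrt m}+45\sum_{r\in\Gamma,\ r<D/3}r\min\{G,\tau_\ell(r)\}. \tag{11}$$

By (C1), (C2) and (10), the first term is at most $C(\psi(D)+\Phi(0,\ell))/\sqrt T$. If $D=0$ the sum is empty and we are done. Otherwise the sum is at most $C\big((\Sigma_1+\Sigma_2)/\sqrt T+\Sigma_3\big)$, where, with $r$ ranging over $\Gamma$,

$$\Sigma_1=\sum_{r<D/3}Mr\sqrt{n(r)},\qquad\Sigma_2=\sum_{r:\,n_*(r)<\ell}Mr\sqrt{\frac{\ell\,n(r)}{n_*(r)}},\qquad\Sigma_3=\sum_{r<D/3}Gr\min\Big\{1,\frac{n(r)}T\Big\}.$$

**The sums $\Sigma_1$ and $\Sigma_3$.** Let $\bar r$ be the largest element of $\Gamma$ below $D/3$. Then $\bar r\ge D/48$, so $\theta(\bar r)\le48\theta(D)$. By (2) and $\theta\ge1/2$,

$$n(16^{-j}\bar r)\le8\theta(\bar r)^2+j+1\le12(j+1)\theta(\bar r)^2 .$$

Summing over $j\ge0$ gives $\Sigma_1\le CM\bar r\theta(\bar r)\le C\psi(D)$. Likewise,

$$\Sigma_3\le CG\bar r\min\Big\{1,\frac{\theta(\bar r)^2}T\Big\}\le C\,\frac{\psi(\bar r)}{\sqrt T}\cdot\frac GM\min\Big\{1,\frac{\theta(\bar r)}{\sqrt T}\Big\}\le C\,\frac{\omega\,\psi(D)}{\sqrt T}.$$

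**The sum $\Sigma_2$.** Suppose $n_*(r)=n(16^kr)<\ell$ with $k\ge0$. Then $16^kr\le R_\ell$, so $r=16^{-j}R_\ell$ for some $j\ge k$. By (2),

$$n(r)\le n(16^kr)+k\le(j+1)\,n_*(r).$$

Therefore, by (10),

$$\Sigma_2\le MR_\ell\sqrt\ell\sum_{j\ge0}16^{-j}\sqrt{j+1}\le C\,\Phi(0,\ell).$$

Substituting the three bounds into (11) proves the theorem. □

## D PROOFS FOR SECTION 7

*Proof of Corollary 7.1.* The profile $\psi(D)+\psi^*(M\sqrt\ell)$ is at least $\psi(D)$, so it satisfies (C1) and (C3). It satisfies (C2) by the definition of $\psi^*$. Apply Theorem 6.4. Conversely, Theorem 5.2 gives $\Phi(0,\ell)\ge MD\sqrt\ell/40-\psi(D)$ for every $D$. □

*Proof of Corollary 7.2.* Use the inequality $\Phi(D,1)+\Phi(0,\ell)\ge MD\sqrt\ell/40$. For (a), it gives $\liminf_{\ell\to\infty}\Phi(0,\ell)/\sqrt\ell\ge MD/40$ for every $D$. For (b), take $D=\epsilon\sqrt\ell$ and $\ell=\epsilon^2D^2$, respectively, with a small fixed $\epsilon>0$.

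For smooth instances, replace $\mu|x-a|$ in the proof of (C2) by the Huber function $\min_w\{\mu|w-a|+L(x-w)^2/2\}$. It is $L$-smooth, has minimum $0$ at $a$, and has derivative in $[-\mu,\mu]$. It differs from $\mu|x-a|$ by at most $\mu^2/(2L)=\mathcal O(1/T)$. The strict inequalities on $\Phi$ assumed in that proof leave a margin of order $1/\sqrt T$, so the contradiction persists for large $T$. □

*Proof of Theorem 7.3.* **Necessity.** Let $\beta=\sqrt\ell/(20\sqrt T)$. Let the loss be $G|x|$ with probability $(1+\beta)/2$ and $G|x-D|$ otherwise. The error is then at least $G\beta|x|$. If the probabilities are exchanged, it is at least $G\beta|x-D|$. Each sample is a binary observation, so Lemma 5.1 applies. The proof of (C2) goes through with $\mu=G\beta$, since $6\beta^2T\le0.06\ell$.

**The algorithm.** If $T=1$, return $0$, whose error is at most $GD\le2\Phi(D,1)$. Otherwise let $N=\lfloor T/2\rfloor$. Define $\hat F$ and $\hat s$ from the average of the first $N$ losses, as $F$ and $s$ are defined from $f$. Put $\theta_*(r)=\inf_{r'\ge r}\Phi(r',1)/(Gr')$, which is nondecreasing.

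Select every power of two $r$ with $\hat s(r)>24G\theta_*(r)/\sqrt N$. Let $\hat r$ be the supremum of the selected radii, or $0$ if there are none. Return $0$ if $\hat r\in\{0,\infty\}$. Otherwise apply Lemma 4.1 to $N$ fresh losses, with $\rho=4\hat r$ and $M=2G$. In the analysis we may assume $\Phi(D,\ell)<\infty$.

**A comparison of slopes.** Fix $\rho^\circ\ge0$. Let $x^\circ$ attain $F(\rho^\circ)$ and put $s^\circ=s(\rho^\circ)$. By (1), $x^\circ$ minimizes $f+s^\circ\|\cdot\|$ on $\mathcal X$, and $s^\circ\|x^\circ\|=s^\circ\rho^\circ$. So some $g^\circ\in\partial f(x^\circ)$ satisfies

$$\langle g^\circ,x-x^\circ\rangle\ge-s^\circ(\|x\|-\rho^\circ)\qquad\forall x\in\mathcal X .$$

For finite convex integrands, every subgradient of the expectation is the mean of a measurable selection of sample subgradients (Bertsekas, 1973). Choose such a selection for $g^\circ$. The distance from its empirical mean to $g^\circ$ has expectation at most $G/\sqrt N$ and bounded differences $2G/N$. By McDiarmid's inequality, this distance is at most $\Delta=4G\sqrt{\ell/N}$ with probability at least $1-e^{-3\ell}$. On this event, the subgradient inequality for the empirical loss gives

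$$\hat F(\rho)\ge\hat F(\rho^\circ)-s^\circ(\rho-\rho^\circ)-\Delta(\rho+\rho^\circ)\qquad\forall\rho\ge0. \tag{12}$$

**The radius is not too large.** Use (12) with $\rho^\circ=D$. For positive $r\ge2D$,

$$\hat s(r)\le\frac{\hat F(D)-\hat F(r)}{r-D}\le3\Delta .$$

If such an $r$ is selected, then $\theta_*(r)<\sqrt\ell/2$. So some $r'\ge r$ has $\Phi(r',1)<Gr'\sqrt\ell/2$, and the hypothesis gives $Gr\sqrt\ell\le2\Phi(0,\ell)$. Hence

$$G\hat r\sqrt\ell\le2GD\sqrt\ell+2\Phi(0,\ell).$$

**The radius is not too small.** If $D=0$, then $F\equiv f^*$. Otherwise put $s_0=24G\theta_*(D)/\sqrt N+3\Delta$. Let $r$ be the largest power of two with $s(2r)>s_0$, if there is one. Then $r<D$, and (12) with $\rho^\circ=2r$ gives

$$\hat s(r)\ge\frac{\hat F(r)-\hat F(2r)}r\ge s(2r)-3\Delta>\frac{24G\theta_*(r)}{\sqrt N}.$$

So $r$ is selected. Whether or not such an $r$ exists, $s\le s_0$ on $(4\hat r,\infty)$. By (1),

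$$F(4\hat r)-f^*\le s_0D\le\frac{24\Phi(D,1)+12GD\sqrt\ell}{\sqrt N}.$$

Combine these bounds with Lemma 4.1 and $GD\sqrt\ell\le2\Phi(D,\ell)$. The error is at most $C\Phi(D,\ell)/\sqrt T$, except with probability $2e^{-3\ell}+e^{-2\ell}\le e^{-\ell}$. □
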